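# A Short Proof That Rule Strength Synthesis Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knowledge base refinement, certainty factors, rule strengths, NP-completeness.

## Abstract

Valtorta proved that it is NP-complete to decide whether 0/1 rule strengths can make a MIN/MAX inference tree of height three reproduce a set of cases. We prove this in a few lines, directly from the satisfiability of formulas in conjunctive normal form. The proof uses two kinds of cases, only the values 0 and 1, and no intermediate problem or lemma. The same construction shows that refinement is NP-hard when rules chain to depth two, cases give only a class, and the strengths are known to within any fixed positive additive error. This last result holds for both the MAX and the probabilistic sum integrator, under a fixed convention for ties.

## 1. Introduction

Suppose that a rule base for diagnosing engine faults has the right rules but doubtful strengths, and that a mechanic has supplied a file of solved cases. Can a program efficiently find strengths that reproduce the file?

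Valtorta [7] showed that it cannot, unless P = NP. His central result (Theorem 1 of [7]) concerns trees of MIN and MAX nodes, and his results on ordered outputs and classifiers rest on it. This paper gives a simpler proof.

The idea is to let a rule with two premises test two sets of literals. One set must meet every clause of a formula, and the other must contain a literal of every variable. If the sets are disjoint, the second tells us which literals to make false without touching the first. The test for disjointness comes from Pitt and Valiant [6]. Section 6.1 compares our argument with theirs and with Valtorta's.

Section 2 describes the model. Section 3 contains the main proof, whose only outside ingredient is Cook's theorem. Sections 4 and 5 apply the construction to classifiers and to the improvement of estimates. The main proof does not depend on them.

## 2. The rule base and its cases

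We use the model of [7]. Propositions carry *certainty factors* (CFs) in [0,1]. A rule takes the MIN of the CFs of its premises and multiplies it by its *strength*. An *integrator* merges the values of the rules that share a conclusion. It is either MAX or the probabilistic sum

$$p^+(u_1,\dots,u_r)=1-\prod_i(1-u_i).$$

A *case* lists the input CFs and a required output. Strengths *fit* a case if they produce that output. Numbers in instances are rational.

Given a finite set $L$, consider these rules:

- IF $X_l$ THEN $P$ WITH STRENGTH $a_l$, for each $l\in L$;
- IF $Y_l$ THEN $Q$ WITH STRENGTH $b_l$, for each $l\in L$;
- IF $P$ & $Q$ THEN $R$ WITH STRENGTH $c$.

They chain to depth two. With MAX as integrator, they form a tree with three levels (MIN, MAX, MIN), in which no MIN node has more than two inputs. If exactly two are wanted, give each one-premise rule a private second premise with CF 1 in every case.

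For $S,T\subseteq L$, the input $(S,T)$ gives CF 1 to $X_l$ for $l\in S$ and to $Y_l$ for $l\in T$. All other $X_l$ and $Y_l$ get CF 0. With MAX, the output is

$$F(S,T)=c\cdot\min\Big(\max_{l\in S}a_l,\ \max_{l\in T}b_l\Big). \tag{1}$$

With the probabilistic sum, replace each max by $p^+$.

## 3. NP-complete synthesis problems

**Problem name:** Restricted Rule Strength Synthesis (RS).

**Problem instance:** A set of cases, and an inference tree of height at most 3 in which MIN and MAX nodes alternate. Each MIN node has at most two inputs and is followed by a strength.

**Question:** Can the strengths be chosen in $\{0,1\}$ so as to fit every case?

**Theorem 1.** RS is NP-complete.

**Proof**

RS is in NP, since we can guess the strengths and evaluate the cases.

We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete (Cook [2]). Let $E$ be such a formula, with $m\ge1$ nonempty clauses and $n$ variables. Let $L$ be its $2n$ literals, and regard clauses as subsets of $L$. Take the tree of Section 2 and the following cases, which can be written down in polynomial time.

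(a) *Clause cases:* $F(C,\{v,\neg v\})=1$, for each clause $C$ and each variable $v$.

(b) *Literal cases:* $F(\{l\},\{l\})=0$, for each literal $l$.

Output 1 requires $c=1$. Put $A=\{l:a_l=1\}$ and $B=\{l:b_l=1\}$. By (1), the strengths fit all the cases exactly when $c=1$ and

$$A \text{ meets every clause},\quad B \text{ meets every pair } \{v,\neg v\},\quad A\cap B=\emptyset. \tag{2}$$

If $E$ has a model, its true literals $A$ and its false literals $B$ satisfy (2).

Conversely, suppose (2) holds. For each variable, choose one of its two literals that lies in $B$, and make that literal false. No literal of $A$ was chosen, so all literals of $A$ are true. Hence every clause is true.

(End of proof.)

*Remark 1.* The proof is unchanged with $p^+$ in place of MAX, because the two agree on arguments in $\{0,1\}$. With MAX, CFs equal to 1 are not essential: the inputs and output of any case may be multiplied by any $t\in(0,1]$.

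*Remark 2.* Each clause and each variable need occur in only one clause case, so $\max(m,n)+2n$ cases suffice.

*Remark 3.* Hardness persists for strengths in [0,1], with either integrator. An integrator outputs 1 only if one of its arguments is 1. A literal case says $\min(a_l,b_l)=0$ once $c=1$. So fitting strengths still give (2). Moreover, if $a',b'$ are coordinatewise at distance less than $1/2$ from fitting strengths, then $\{l:a'_l>1/2\}$ and $\{l:b'_l>1/2\}$ satisfy (2). Thus even such an approximation yields a model of $E$.

The tree in Remark 1 has two $p^+$ nodes. Valtorta also treats a narrower tree with only one. For that result we keep his choice of source problem, but choose cases that avoid most of his algebra.

**Problem name:** Synthesis with one probabilistic sum (RSP).

**Problem instance:** A set of cases for the tree whose output on inputs $x_1,\dots,x_n,y$ is $c\cdot\min(p^+(a_1x_1,\dots,a_nx_n),\,by)$.

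**Question:** Can the strengths be chosen in $\{0,1\}$ so as to fit every case?

**Theorem 2.** RSP is NP-complete. It remains NP-hard with strengths in [0,1].

**Proof**

Membership in NP is as before. The following problem is NP-complete [3, p. 259]: given triples of distinct variables, can exactly one variable in each triple be made true?

For each triple and each $t\in\{1,1/2\}$, form a case with $x_i=t$ on the triple, $x_i=0$ elsewhere, $y=1$, and output $t$. A solution of the triples, taken as the $a_i$ with $b=c=1$, fits these cases.

Conversely, the case $t=1$ forces $b=c=1$ and $a_i=1$ for some $i$ in the triple. If $j,h$ are the other two indices, the case $t=1/2$ then reads $(1-a_j/2)(1-a_h/2)=1$. So $a_j=a_h=0$, and the variables of strength 1 solve the triples.

(End of proof.)

## 4. Orders and classes as outputs

We return to the formula $E$ and the tree of Theorem 1. Exact outputs are not needed to recover a model; a gap between the two kinds of cases is enough. Put $k=1$ if the integrator is MAX, and $k=2n$ if it is $p^+$.

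**Lemma 1.** Take any strengths in [0,1], and let $t$ be the largest output they produce on a literal case. If they produce an output greater than $kt$ on every clause case, then a model of $E$ can be read off from them.

**Proof**

Put $A=\{l:ca_l>t\}$ and $B=\{l:cb_l>t\}$. These sets are disjoint, because $c\min(a_l,b_l)=F(\{l\},\{l\})\le t$.

Each integrator outputs at most $k$ times its largest argument, since $p^+$ is at most the sum of its $2n$ arguments. So if $A$ missed $C$, or $B$ missed $\{v,\neg v\}$, we would have $F(C,\{v,\neg v\})\le kt$. Hence (2) holds.

(End of proof.)

**Problem name:** Synthesis with ordered outputs (RSO).

**Problem instance:** An instance of RS.

**Question:** Are there strengths in $\{0,1\}$ for which the computed outputs of the cases are ordered in the same way as the required outputs?

**Theorem 3.** RSO is NP-complete.

**Proof**

Membership in NP is as before. Use the instance of Theorem 1. If $E$ is satisfiable, some strengths fit the cases exactly, and so preserve their order. Conversely, strengths that preserve the order put every clause case above every literal case, and Lemma 1 applies with $k=1$.

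(End of proof.)

To obtain a classifier, add to the tree of Section 2 the rule IF $Z$ THEN $R'$ WITH STRENGTH $d$. The computed class is whichever of $R$ and $R'$ has the larger CF. Fix any one convention for ties: they go to $R$, they go to $R'$, or they yield no class.

**Problem name:** Classifier refinement (CR).

**Problem instance:** This rule base; cases, each consisting of input CFs and a class; an estimate of each strength. It is promised that some assignment in [0,1], within $e$ of the estimates in every coordinate, classifies all the cases correctly.

**Question:** Find strengths in [0,1] that classify all the cases correctly.

We call a search problem NP-hard if a polynomial-time algorithm for it would give one for satisfiability. An unsatisfiable $E$ may violate the promise. This is harmless, since we can stop the algorithm at its time bound and check the truth assignment obtained.

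**Theorem 4.** For either integrator and every fixed rational $e\in(0,1]$, CR is NP-hard. Without estimates, deciding whether strengths in $\{0,1\}$ can classify all the cases correctly is NP-complete.

**Proof**

Use the inputs of Theorem 1, and let $z=1/2$. In clause cases, give $Z$ the CF $z$ and require class $R$. In literal cases, give $Z$ the CF $z/k$ and require class $R'$. Estimate $c$ as 1 and every other strength as $e$.

Suppose $E$ has a model. Set $c=1$ and $d=e$. Set $(a_l,b_l)=(e,0)$ for true literals and $(0,e)$ for false ones. These strengths are within $e$ of the estimates. Clause cases have $F\ge e>dz$, and literal cases have $F=0<dz/k$. So all classes are correct.

Conversely, take any strengths that give the correct classes. Then $F\ge dz$ on all clause cases, and $F\le dz/k$ on all literal cases. The tie convention makes at least one of these two families of inequalities strict. Lemma 1 therefore gives a model of $E$.

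For the second assertion take $e=1$, which makes the strengths constructed above 0 or 1. Membership in NP is as before.

(End of proof.)

*Remark 4.* With MAX, hardness does not depend on small strengths. Take $z=1-e/2$ and estimate every strength as 1. Given a model, use $c=d=1$, with $(a_l,b_l)=(1,1-e)$ for true literals and $(1-e,1)$ for false ones. Clause cases then have $F=1>z$, and literal cases have $F=1-e<z$. The converse is unchanged.

## 5. Improving good estimates

Valtorta also states that it is hard to improve on good estimates at all, and refers to his dissertation [8] for the proof. Our construction gives this result too. The *error* on a case is the absolute difference between the computed and the required output.

**Problem name:** Approximate epsilon refinement (AER).

**Problem instance:** The tree of Section 2 with MAX and strengths in [0,1]; cases; estimates that do not fit all the cases, but are promised to be within $e$ of strengths that do.

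**Question:** Find strengths within $e$ of the estimates that increase no error, and that either lower some error by at least $q$ or lower some positive error to zero.

**Theorem 5.** For all fixed rationals $e\in(0,1]$ and $q>0$, AER is NP-hard (under Turing reductions).

**Proof**

Use the cases of Theorem 1, but require output $1-e$ in the literal cases. Call an assignment *rounded* if $c=1$ and every other strength is $1-e$ or 1. If $E$ is satisfiable, the rounded assignment in Remark 4 fits all the cases. Every rounded assignment is within $e$ of that one, and so meets the promise.

Start with all strengths equal to 1, which fits the clause cases. Suppose we hold a rounded assignment that fits the clause cases but not all the literal cases. Its error on each literal case is 0 or $e$. Submit it as the estimate.

The answer still fits the clause cases, so it has $c=1$. Its output is below 1 on every literal case that was already fitted, and also on the one that was improved. Now replace each strength below 1 by $1-e$. The clause cases remain fitted, and all the literal cases just mentioned are fitted too.

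After at most $2n$ rounds every case is fitted. The sets $\{l:a_l=1\}$ and $\{l:b_l=1\}$ then satisfy (2).

(End of proof.)

## 6. Conclusions

### 6.1. Related work

**Valtorta's proof.** The problems RS, RSP, RSO and AER, and the hardness results for them, are from [7, 8]. So are the hardness of approximate synthesis and that of classification with MAX. The two-premise tree is also Valtorta's.

His proof of Theorem 1 starts from monotone 3-satisfiability. It uses auxiliary input lines, three input values, and four kinds of cases: one for each sign of clause and two for each variable. It has two lemmas, the first of which forces exactly one strength in each pair to be 1. Our proof dispenses with that step. Condition (2) may leave a literal in neither set, and it still yields a model.

**Two-term formulas.** The closest argument known to us is Pitt and Valiant's proof [6] that fitting a two-term DNF formula to examples is NP-hard. Blum and Rivest [1] use the same pattern for neural networks. Dualized and written in our notation, it requires $F(S,S)=1$ for each set $S$ of a given family, and $F(\{u\},\{u\})=0$ for each element $u$. This also proves Theorem 1, once Set Splitting is known to be NP-complete (Lovász [5]). Our literal cases are their element cases.

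That route presents the same set to both sides of the tree. It therefore needs a symmetric source problem, and a further reduction to reach that problem from satisfiability. The usual such reduction adds an element standing for "false" in order to tell the two sides apart. In an inference tree the two sides already have separate inputs. Presenting clauses to one and complementary pairs to the other removes the further reduction, while keeping just two kinds of cases. This is the simplification claimed here. Treating a variable and its negation as separate elements is itself a standard device.

**Later results.** Ling and Valtorta [4] study refinement in flattened rule bases, and Valtorta and Loveland [9] prove hardness results for belief networks. Our comparison of proofs is with [6] and [7]; we have not examined the proofs in [4, 8, 9].

### 6.2. Summary of results

Theorem 1 is proved under all of Valtorta's restrictions, from Cook's theorem alone. With MAX, the same construction covers ordered outputs and the improvement of estimates. With either integrator, it covers approximate synthesis, and it covers depth two, class-only outputs and good estimates in a single statement. Only Theorem 2 uses a different reduction.

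### 6.3. Directions for future work

For $p^+$, the proof of Theorem 4 uses estimates that are good in additive error but not in relative error. Remark 4 removes this limitation for MAX. It would be useful to have an equally short argument that removes it for $p^+$.
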